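\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eqdef}{\overset{\text{def}}{=}}
\newcommand{\E}[1]{\mathbf{E}\left[#1\right]}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dotprod}[1]{\left\langle #1\right\rangle}
\newcommand{\Tr}[1]{\mathbf{Tr}\left(#1\right)}
\newcommand{\Null}[1]{\mathbf{Null}\left(#1\right)}
\newcommand{\Range}[1]{\mathbf{Range}\left(#1\right)}
\newcommand{\lmin}{\lambda_{\min}^+}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Short Proof of Linear Convergence for \\ Randomized Methods that Compute the Pseudoinverse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Gower and Richt\'arik that sketch-and-project iterates converge linearly to the Moore-Penrose pseudoinverse of a real matrix. The assumptions and the rate are unchanged. The proof writes the mean squared error in an eigenbasis of the expected projection and observes that each eigenvector either has a positive eigenvalue or is orthogonal to the error. It needs no duality, no matrix square root and no identity between range spaces. The same argument covers the method for symmetric matrices under an arbitrary sketching distribution. We also obtain an explicit rate for the uniform sampling variant of that method, whose convergence was left unproved in the original paper.
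\end{abstract}
{\footnotesize {\bf MSC classes:} 15A09, 65F10, 65F20, 68W20\\
{\bf ACM class:} G.1.3}

\section{Introduction}

The pseudoinverse takes the place of the inverse in least squares, preconditioning and Newton type methods whenever the matrix at hand is rectangular or singular. The classical ways to compute it are the singular value decomposition and the Newton-Schulz iteration~\cite{BC}. Gower and Richt\'arik~\cite{GR} proposed a randomized alternative with cheap iterations, belonging to the sketch-and-project family~\cite{GR15}. Their main theorem~\cite[Theorem~5]{GR} states that the iterates converge linearly in mean square to the pseudoinverse of $A$, whatever the shape and rank of $A$.

The proofs of such results that we know have two parts. The first goes back to Strohmer and Vershynin~\cite{SV}. It shows that a step reduces the squared error by $\dotprod{WR,R}$ on average, where $R$ is the current error and $W$ is the mean of a random projection. The second part deals with the fact that $W$ may be singular. It confines the error to a subspace, identifies this subspace with the range of $W$, and applies an eigenvalue inequality valid on that range. In~\cite{GR} this takes four lemmas, one of which rests on a Lagrangian duality theorem. Versions of the same plan are used for linear systems in~\cite{ZF,SDA} and, in the most concise form we know, by Zeng, Han, Su and Xie~\cite[Theorem~3.3]{ZHSX}.

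Here we keep the first part and replace the second by a distinction of two cases for an eigenvector $v$ of $W$. If $A^\top Av\neq0$, then the assumption on the sketches makes the eigenvalue positive. If $A^\top Av=0$, then the assumption on the starting point makes $v$ orthogonal to the error. The range of $W$ is never determined. The complete proof consists of Lemma~\ref{lem:pseudo} and Sections~\ref{sec:method} and~\ref{sec:conv}. The earlier proofs are already elementary, so the gain is a removal of steps and not a new mechanism of convergence; Section~\ref{sec:compare} says exactly which steps go. The saving is larger for the symmetric method, which we treat in Section~\ref{sec:sym}.

The coordinates we use come from earlier work. Richt\'arik and Tak\'a\v{c}~\cite[Theorem~4.3]{RT} describe the \emph{expected} iterates in an eigenbasis of $W$, and note that under their exactness assumption the error has no component along the zero eigenvalues. Steinerberger~\cite{St} studies the randomized Kaczmarz method in the corresponding basis. We apply these coordinates directly to the mean squared error and test the assumptions on one eigenvector at a time.

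\subsection{The Moore-Penrose Pseudoinverse}

Let $A=U\Sigma V^\top$ be a compact singular value decomposition of a nonzero real matrix, so that $U^\top U=V^\top V=I$ and $\Sigma$ is diagonal and positive definite. The pseudoinverse is $A^\dagger\eqdef V\Sigma^{-1}U^\top$, and the pseudoinverse of a zero matrix is zero. Substitution shows that $X=A^\dagger$ solves the following equations, labelled as in~\cite{GR}:
\[
(P1)\quad AXA=A,\qquad (P2)\quad XAA^\top=A^\top,\qquad (P3)\quad A^\top AX=A^\top .
\]
We need two further properties.

\begin{lemma}\label{lem:pseudo}
Let $A$ be any real matrix. Then $A^\dagger=A^\top AY$ for some matrix $Y$, and $A(A^\top A)^\dagger A^\top$ is the orthogonal projection onto $\Range{A}$.
\end{lemma}
\begin{proof}
Both claims are trivial for $A=0$. Otherwise $A^\top A=V\Sigma^2V^\top$, so we can take $Y=V\Sigma^{-3}U^\top$, and $A(A^\top A)^\dagger A^\top=UU^\top$.
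\end{proof}

\subsection{Notation}

From now on $0\neq A\in\R^{m\times n}$ and $G\eqdef A^\top A$. Matrices carry the inner product $\dotprod{X,Y}=\Tr{X^\top Y}$ and the associated Frobenius norm $\norm{\cdot}$, while $\norm{\cdot}_2$ is the spectral norm. We write $\lmin$ for the least positive eigenvalue. A \emph{projection} is a self-adjoint idempotent linear map $\Pi$ on a finite dimensional Euclidean space. In this case $I-\Pi$ is also a projection, and
\begin{equation}\label{eq:proj}
\dotprod{\Pi x,x}=\norm{\Pi x}^2\leq\norm{x}^2 .
\end{equation}
Starting points are deterministic, and $R_k\eqdef X_k-A^\dagger$ is the error of the $k$th iterate.

\section{Sketch-and-Project Methods Based on (P3) and (P2)}

\subsection{The method}\label{sec:method}

Let $S_0,S_1,\ldots$ be independent copies of a random matrix $S\in\R^{n\times\tau}$.\footnote{The size is printed as $m\times\tau$ in~\cite{GR}, but the product $AS$ requires $n$ rows.} The \texttt{SATAX} method of~\cite{GR} is
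\begin{equation}\label{eq:SATAX}
X_{k+1}\eqdef\arg\min_X\norm{X-X_k}^2\quad\mbox{subject to}\quad S_k^\top A^\top AX=S_k^\top A^\top .
\end{equation}
Its closed form comes from the following standard fact, which is the geometric picture of sketch-and-project given in~\cite{GR15}.

\begin{lemma}\label{lem:step}
Let $\Pi$ be a projection and let $x,x_*$ be two points. The unique point of $\{y:\Pi(y-x_*)=0\}$ nearest to $x$ is $x_+=x-\Pi(x-x_*)$.
\end{lemma}
\begin{proof}
The point $x_+$ lies in the set. If $y$ does too, then $y-x_+\in\Null{\Pi}$ is orthogonal to $x_+-x\in\Range{\Pi}$, so $\norm{y-x}^2=\norm{y-x_+}^2+\norm{x_+-x}^2$.
\end{proof}

Define
\[
H_S\eqdef S(S^\top G^2S)^\dagger S^\top\qquad\mbox{and}\qquad Z_k\eqdef GH_{S_k}G .
\]
By Lemma~\ref{lem:pseudo} applied to $GS_k$, the matrix $Z_k$ is the projection onto $\Range{GS_k}$. By (P3), the constraint in~\eqref{eq:SATAX} reads $(GS_k)^\top(X-A^\dagger)=0$, that is, $Z_k(X-A^\dagger)=0$. Lemma~\ref{lem:step} with $\Pi(X)=Z_kX$ now gives
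\begin{equation}\label{eq:error}
R_{k+1}=(I-Z_k)R_k .
\end{equation}
Since $GR_k=A^\top(AX_k-I)$, this is the explicit update of~\cite{GR}:
\begin{equation}\label{eq:update}
\boxed{X_{k+1}=X_k-A^\top AH_{S_k}A^\top(AX_k-I).}
\end{equation}
Note that $\norm{Z_k}_2\leq1$ and $\norm{R_k}\leq\norm{R_0}$, so these matrices have all moments under any distribution of $S$.

\subsection{Convergence}\label{sec:conv}

We now state and prove the main theorem.

\begin{theorem}[{\cite[Theorem~5]{GR}}]\label{theo:main}
Suppose that $X_0\in\R^{n\times m}$ and $\Range{X_0}\subset\Range{A^\top A}$. Then the iterates~\eqref{eq:update} satisfy
\begin{equation}\label{eq:mean}
\E{X_{k+1}-A^\dagger}=\E{I-A^\top AH_SA^\top A}\E{X_k-A^\dagger}.
\end{equation}
If in addition $H_S$ has a finite, positive definite mean, then
\begin{equation}\label{eq:rate}
\E{\norm{X_k-A^\dagger}^2}\leq\rho^k\,\norm{X_0-A^\dagger}^2
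\end{equation}
for all $k\geq0$, where $\rho=1-\lmin\left(A^\top A\,\E{H_S}A^\top A\right)\in[0,1)$.
\end{theorem}

\begin{proof}
Since $Z_k$ is independent of $R_k$, the expectation of~\eqref{eq:error} is~\eqref{eq:mean}.

Let $v_1,\ldots,v_n$ be an orthonormal eigenbasis of $W\eqdef\E{Z_k}=G\,\E{H_S}G$. The eigenvalues $\lambda_i$ lie in $[0,1]$ by~\eqref{eq:proj}. Using independence again,
\begin{equation}\label{eq:key}
\E{\norm{R_{k+1}}^2}\overset{\eqref{eq:error}+\eqref{eq:proj}}{=}\E{\dotprod{(I-W)R_k,R_k}}=\sum_{i=1}^n(1-\lambda_i)\,\E{\norm{v_i^\top R_k}^2}.
\end{equation}
For each $i$ there are two cases.
\begin{itemize}
\item If $Gv_i\neq0$, then $\lambda_i=(Gv_i)^\top\E{H_S}(Gv_i)>0$, and so $1-\lambda_i\leq\rho$.
\item If $Gv_i=0$, then $v_i^\top R_k=0$. Indeed, each term of $R_k=X_0-A^\dagger-\sum_{j<k}Z_jR_j$ has $G$ as a left factor: $X_0$ by assumption, $A^\dagger$ by Lemma~\ref{lem:pseudo}, and $Z_j$ by definition.
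\end{itemize}
The first case occurs because $G\neq0$, so $\rho$ is well defined and lies in $[0,1)$. In both cases we may replace $1-\lambda_i$ by $\rho$ without decreasing the sum in~\eqref{eq:key}. Hence $\E{\norm{R_{k+1}}^2}\leq\rho\,\E{\norm{R_k}^2}$, and~\eqref{eq:rate} follows.
\end{proof}

Our standing assumption $A\neq0$ costs nothing. For $A=0$ the identity~\eqref{eq:mean} is trivial, and $\E{H_S}=0$ is not positive definite.

\subsection{Comparison with earlier proofs}\label{sec:compare}

The first equality in~\eqref{eq:key} is shared with the earlier proofs. The argument of~\cite{ZHSX}, written there for a closely related stochastic gradient method, would continue in our setting with
\[
\dotprod{WR_k,R_k}=\norm{\E{H_S}^{1/2}GR_k}^2\geq\lmin(W)\,\norm{R_k}^2 .
\]
Written out in full, this line takes five steps:
\begin{enumerate}
\item the columns of $R_k$ lie in $\Range{G}$;
\item $\E{H_S}$ has an invertible symmetric square root;
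\item consequently $\Range{G}$ is the row space of $\E{H_S}^{1/2}G$;
\item this row space is spanned by the eigenvectors of $W$ with positive eigenvalues;
\item expanding in these eigenvectors gives the inequality.
\end{enumerate}
In~\cite{GR}, step~1 is Lemma~4, which is deduced from the duality result in Theorem~3 of that paper, and the work of steps~2--5 is done in Lemmas~13--15.

Our proof retains only steps~1 and~5. Steps~2--4 turn the positive definiteness of $\E{H_S}$ into a statement about subspaces, and then turn that into a statement about eigenvectors. Evaluating $v_i^\top Wv_i$ passes from the assumption to the eigenvectors at once.

\subsection{Arbitrary distributions}

The same proof works for any random projection if we split the cases according to whether $\lambda_i=0$. We record it in a general Euclidean space, the setting of~\cite{GHRS}, for use in Section~\ref{sec:sym}.

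\begin{lemma}\label{lem:general}
Let $\Pi_0,\Pi_1,\ldots$ be independent copies of a random projection $\Pi$ with mean $W$. Fix $r_0$ and let $r_{k+1}=r_k-\Pi_kr_k$.
\begin{enumerate}
\item We have $Wv=0$ if and only if $\Pi v=0$ almost surely. In that case $\dotprod{v,r_k}=\dotprod{v,r_0}$ almost surely for every $k$.
\item If $W\neq0$ and $r_0$ is orthogonal to $\Null{W}$, then $\lmin(W)\in(0,1]$ and
\[
\E{\norm{r_k}^2}\leq\left(1-\lmin(W)\right)^k\norm{r_0}^2 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
By~\eqref{eq:proj} we have $\dotprod{Wv,v}=\E{\norm{\Pi v}^2}$. This gives the equivalence in item~1 and places the eigenvalues of $W$ in $[0,1]$. If $Wv=0$, then $\dotprod{v,\Pi_jr_j}=\dotprod{\Pi_jv,r_j}=0$ almost surely for every $j$, which completes item~1. As in~\eqref{eq:key}, an orthonormal eigenbasis of $W$ gives
\[
\E{\norm{r_{k+1}}^2}=\sum_i(1-\lambda_i)\,\E{\dotprod{v_i,r_k}^2}.
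\]
Under the assumptions of item~2, the terms with $\lambda_i=0$ vanish by item~1, and the others have $\lambda_i\geq\lmin(W)$.
\end{proof}

This tells us exactly when \texttt{SATAX} converges. The condition below is the exactness condition of~\cite{RT}, written without expectations.

\begin{corollary}\label{cor:exact}
Suppose that for every $v\in\R^n$,
\begin{equation}\label{eq:exact}
S^\top Gv=0\ \mbox{ almost surely}\quad\Longrightarrow\quad Gv=0 .
\end{equation}
Then~\eqref{eq:rate} holds with $\rho=1-\lmin(\E{Z_0})$ whenever $\Range{X_0}\subset\Range{G}$. If~\eqref{eq:exact} fails, then the iterates started at $X_0=0$ almost surely stay bounded away from $A^\dagger$.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:general} to each column of~\eqref{eq:error}, noting that $Z_0v=0$ if and only if $S_0^\top Gv=0$. Under~\eqref{eq:exact}, every $v\in\Null{W}$ satisfies $Gv=0$ and hence $v^\top R_0=0$. In particular $W\neq0$, and item~2 applies. If some $v$ violates~\eqref{eq:exact} and $X_0=0$, then item~1 gives $v^\top R_k=-v^\top A^\dagger$ almost surely. This vector is nonzero, since $v^\top A^\dagger AG=v^\top G\neq0$ by (P2).
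\end{proof}

For example, a standard Gaussian vector $S$ satisfies~\eqref{eq:exact} for every $A$, although it need not satisfy the assumption of Theorem~\ref{theo:main}. For $A=\mathrm{diag}(1,0)$ and $S=(s_1,s_2)^\top$, the entry $s_2^2/s_1^2$ of $H_S$ has infinite mean.

\subsection{The method based on (P2)}

The second general purpose method of~\cite{GR} projects $X_k$ onto $\{X:XAA^\top S_k=A^\top S_k\}$, where now $S_k\in\R^{m\times\tau}$. The transposed iterates are those of~\eqref{eq:SATAX} for the matrix $A^\top$, and $(A^\top)^\dagger=(A^\dagger)^\top$. So if $\Range{X_0^\top}\subset\Range{AA^\top}$, the bound~\eqref{eq:rate} holds for this method too, with $AA^\top$ in place of $A^\top A$ in the definitions of $H_S$ and $\rho$.

\section{The Symmetric Method Based on (P1)}\label{sec:sym}

In this section $A=A^\top\in\R^{n\times n}$. The analysis of the symmetric method in~\cite{GR} involves a second Lagrangian calculation, a second invariance lemma, and two lemmas proved through Kronecker products. We obtain its convergence results from Lemmas~\ref{lem:step} and~\ref{lem:general}. For other iterative methods built on two-sided sketches, see~\cite{AOS}.

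\subsection{The method}

The \texttt{SAXAS} method of~\cite{GR} draws an independent copy of $S\in\R^{n\times\tau}$ at each step and sets
\begin{equation}\label{eq:SAXAS}
X_{k+1}\eqdef\arg\min_X\norm{X-X_k}^2\quad\mbox{subject to}\quad S^\top AXAS=S^\top AS .
\end{equation}
By Lemma~\ref{lem:pseudo}, $Z\eqdef AS(S^\top A^2S)^\dagger S^\top A$ is the projection onto $\Range{AS}$. The map $\Pi(R)\eqdef ZRZ$ is self-adjoint and idempotent, and so is a projection on $\R^{n\times n}$. Moreover,
\begin{equation}\label{eq:kernel}
ZRZ=0\quad\Longleftrightarrow\quad S^\top ARAS=0 .
\end{equation}
The forward implication follows from $ZAS=AS$, and the reverse one from the formula for $Z$. By (P1) and~\eqref{eq:kernel}, the constraint in~\eqref{eq:SAXAS} is $\Pi(X-A^\dagger)=0$. Lemma~\ref{lem:step} gives $R_{k+1}=R_k-ZR_kZ$, that is,
\begin{equation}\label{eq:SAXASsol}
\boxed{X_{k+1}=X_k+AS(S^\top A^2S)^\dagger S^\top(A-AX_kA)S(S^\top A^2S)^\dagger S^\top A.}
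\end{equation}

\subsection{Convergence}

The next theorem contains Theorem~8 and Lemmas~11 and~12 of~\cite{GR}. The last of these is stated there for finite discrete distributions; here the distribution is arbitrary.

\begin{theorem}\label{theo:sym}
Let $\mathcal{V}\eqdef\{AQA:Q\in\R^{n\times n}\}$, let $X_0\in\mathcal{V}$, and let
\begin{equation}\label{eq:rhosym}
\rho\eqdef1-\min_{R\in\mathcal{V},\ \norm{R}=1}\dotprod{\E{ZRZ},R}.
\end{equation}
Then $0\leq\rho\leq1$, and the iterates~\eqref{eq:SAXASsol} satisfy~\eqref{eq:rate} with this $\rho$. Furthermore, $\rho<1$ if and only if for every $R\in\R^{n\times n}$,
\begin{equation}\label{eq:exactsym}
S^\top ARAS=0\ \mbox{ almost surely}\quad\Longrightarrow\quad ARA=0 ,
\end{equation}
and in that case $\rho=1-\lmin(\E{Z\otimes Z})$.
\end{theorem}
\begin{proof}
Let $W=\E{\Pi}$; its matrix in the standard basis is $\E{Z\otimes Z}$. The map $R\mapsto ARA$ is self-adjoint with range $\mathcal{V}$, so $\mathcal{V}^\perp=\{R:ARA=0\}$. By~\eqref{eq:kernel} and item~1 of Lemma~\ref{lem:general}, we have $\mathcal{V}^\perp\subset\Null{W}$, with equality exactly when~\eqref{eq:exactsym} holds.

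If the inclusion is strict, then $\Null{W}$ contains a nonzero element of $\mathcal{V}$. Thus $\rho=1$, and~\eqref{eq:rate} holds because projections do not increase norms. If equality holds, then $\mathcal{V}\neq\{0\}$ is spanned by the eigenvectors of $W$ with positive eigenvalues, so $\rho=1-\lmin(W)$. Diagonalizing $A$ shows that $A^\dagger=A(A^\dagger)^3A$. Hence $R_0\in\mathcal{V}$, and item~2 of Lemma~\ref{lem:general} finishes the proof.
\end{proof}

\subsection{Discrete examples}

Suppose that the columns of $S$ are randomly selected coordinate vectors. Then $S^\top MS$ lists the entries of $M$ whose row and column indices were both selected. So~\eqref{eq:exactsym} holds as soon as any two indices are selected together with positive probability. For $\tau\geq2$ this covers the sampling with replacement analysed in~\cite[Section~3.4]{GR}. It also covers the \texttt{SAXAS\_uni} method, for which convergence was observed there only numerically, and for which we can give a rate.

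\begin{corollary}
Let $2\leq\tau\leq n$, and let $S$ consist of the columns of the identity matrix indexed by a uniformly random subset of $\{1,\ldots,n\}$ of size $\tau$. With $\kappa\eqdef\norm{A}_2\norm{A^\dagger}_2$, the rate~\eqref{eq:rhosym} satisfies
\[
\rho\leq1-\frac{\tau(\tau-1)}{n(n-1)}\,\frac{1}{\kappa^4}.
\]
\end{corollary}
\begin{proof}
Let $R\in\mathcal{V}$ and $M=ARA$. Then $R=A^\dagger MA^\dagger$ and $S^\top MS=(AS)^\top ZRZ(AS)$. Each entry of $M$ appears in $S^\top MS$ with probability at least $q=\frac{\tau(\tau-1)}{n(n-1)}$. Since $\norm{S}_2=1$,
\[
\dotprod{\E{ZRZ},R}\overset{\eqref{eq:proj}}{=}\E{\norm{ZRZ}^2}\geq\frac{\E{\norm{S^\top MS}^2}}{\norm{A}_2^4}\geq\frac{q\,\norm{M}^2}{\norm{A}_2^4}\geq\frac{q}{\kappa^4}\,\norm{R}^2 .\qedhere
\]
\end{proof}

\section{Conclusions and Future Work}

The main theorem of~\cite{GR} follows from the identity~\eqref{eq:key} and a distinction of two cases, each of which uses one of the two assumptions of the theorem. The same argument characterizes the distributions under which the general and the symmetric methods converge. Like the theorems of~\cite{GR}, it requires independent and identically distributed sketches. It therefore does not cover the adaptive variants proposed there, in which the sketch is built from the current iterate, and these are a natural next target.

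\end{document}
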